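# HOW FAR CAN VARIABLE GROUPING DIVIDE A CAUSAL GRAPH? THRESHOLDS AT DEGREE 2 log d AND d^{2/3}

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent divide-and-conquer framework for causal discovery puts two variables in one group when they are dependent on exactly the same variables. We ask what happens when each group is grouped again, conditionally on earlier groups, until nothing changes. We answer this for Erdős–Rényi DAGs on $d$ variables. A single pass leaves polylogarithmic groups below average degree $2\log d$ and a giant group above it. Repetition postpones the giant to average degree $d^{2/3+o(1)}$. Below that point, the size of the largest block is not monotone in the density. At edge probability $d^{-a}$ it is $d^{1-a+o(1)}$ for $a\ge1/2$ and $d^{a+o(1)}$ for $1/3<a\le1/2$, and it jumps to $(1-o(1))d$ for $a<1/3$. We also derive the constant in the empirical law that $d$ variables form about $0.77d$ groups.

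## 1 INTRODUCTION

Exact causal discovery can take exponential time, so a decomposition is only as good as its largest piece. The DEFT framework (Anonymous, 2027) obtains its pieces cheaply. It computes the set $\Phi(v)$ of variables dependent on each $v$, groups variables with equal sets, and solves each group together with its parent groups.

This operation can be repeated. After conditioning on earlier groups, a group behaves as a causal graph in its own right, and its variables may have different dependence sets again. Repetition ends in a canonical partition, whose parts we call *terminal blocks*. How large are they?

**Existing Works.** DEFT performs one pass and reports small subproblems on sparse random graphs, without a bound on their size. Reisach et al. (2026) sort variables by $|\Phi(v)|$. They prove a lower bound on the quality of this sorting at constant average degree, and observe that the range of favorable degrees grows slowly with $d$. We know of no result that locates the end of this range or analyzes repeated grouping. Section 5 gives further context.

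**High-Level Solution.** One group matters most: the common descendants of all sources. Following this group through successive passes gives a Markov chain on sets of sources. Large blocks come from rare steps in which one source acquires descendants unusually late. We bound the probabilities of these steps from both sides, with matching exponents.

**Contributions.**

1. We prove that one pass has a sharp threshold at average degree $2\log d$ (Theorem 1). This also determines the limiting sortability of Reisach et al. at logarithmic degree (Corollary 1).
2. We find the exponent of the largest terminal block at every polynomial density except the critical one (Theorem 2). We also find how long repeated grouping runs before it stalls (Theorem 3).
3. We compute the limiting number of groups at constant degree (Proposition 2).

## 2 PRELIMINARIES

**Graphical Models.** In a DAG $G$, the sets $\mathrm{An}(v)$ and $\mathrm{De}(v)$ of ancestors and descendants include $v$. A *source* has no parents, and $S(v)$ is the set of sources in $\mathrm{An}(v)$. The random DAG $G(d,p)$ has vertex set $[d]$ and contains each edge $i\to j$, $i<j$, independently with probability $p$. We regard it as an initial segment of $G(\infty,p)$. "With high probability" is abbreviated w.h.p.

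**Statistical Relations.** As in DEFT, we assume the Markov property, faithfulness, causal sufficiency and an independence oracle. Tests therefore report d-separation in $G$, and $\Phi(v)=\mathrm{De}(S(v))$. The *characteristic number* of $v$ is $|\Phi(v)|$.

## 3 REPEATED GROUPING ON RANDOM DAGS

### 3.1 An Overview

The following picture is informal. Appendix A gives the proofs.

**A. One pass.** The graph has about $1/p$ sources. Almost every vertex beyond position $2p^{-1}\log(1/p)$ descends from all of them, and these vertices form one group.

**B. Many passes.** That group has sources of its own, so the next pass splits off another $p^{-1+o(1)}$ vertices. Roughly $dp$ passes exhaust the graph.

**C. Late sources.** With probability about $1/n$, one source is so late that the next pass has $n$ times fewer sources than usual. This creates blocks of size $n$. The effect saturates at $n=1/p$, which gives a largest block of size $\min(dp,1/p)$.

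**D. Stalling.** To stop the process, a maximally late source must also pass all its influence through essentially one vertex. Each of these two events has probability about $p$. The process therefore stalls once $dp\cdot p^2$ exceeds one.

### 3.2 Passes and Terminal Blocks

**Definition 1 (Pass).** Take an ordered partition of the variables. For each block $B$, let $Z$ be the union of the preceding blocks and put
$$\Phi_B(v)=\{v\}\cup\{w\in B: w\not\perp\!\!\!\perp v\mid Z\},\qquad v\in B.$$
A *pass* replaces each $B$ by the classes of equal $\Phi_B$, in increasing order of $|\Phi_B|$.

We start from a single block. The first pass gives the *groups* of DEFT, and the partition at which passes stop changing anything gives the *terminal blocks*. There are at most $d$ passes, each with at most $\binom d2$ tests.

**Proposition 1.** *At every stage, edges between blocks point forward. A pass splits $B$ according to the sets of source ancestors in the induced graph $G[B]$. Hence $B$ is terminal exactly when $G[B]$ has one source.*

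*Proof.* Suppose edges point forward. Then $Z\cup B$ is ancestral, so d-separation can be checked inside it. A path that leaves $B$ enters $Z$ at a non-collider, and a collider in $B$ has no descendant in $Z$. Thus $\Phi_B(v)=\mathrm{De}(S(v))$, computed in $G[B]$. The sources in this set are exactly $S(v)$, so the two sets determine each other. Finally, $\Phi_B$ grows along edges, so the new order is again forward. □

It follows that the partitions of $G(d,p)$ are the restrictions of those of $G(\infty,p)$.

### 3.3 One Pass

**Theorem 1 (One-Pass Threshold).** *Fix $c,\alpha>0$.*

*(i) If $\alpha<2$ and $c/d\le p\le\alpha\log d/d$, then w.h.p. every group, together with its parent groups, has $(\log d)^{O(1)}$ vertices.*

*(ii) If $\alpha>2$ and $p=\alpha\log d/d$, then w.h.p. one group has $(1-2/\alpha+o(1))d$ vertices and every other group has $o(d)$.*

The *rel-sortability* of Reisach et al. (2026) is an average over edges. An edge scores $1$ if the characteristic number increases along it and $1/2$ if it stays equal.

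**Corollary 1.** *For $p=\alpha\log d/d$, rel-sortability converges in probability to $1-\frac12\max(0,1-2/\alpha)^2$.*

Both proofs are in Appendix A.6.

### 3.4 Repeated Passes

**Theorem 2 (Largest Terminal Block).** *Let $p=d^{-a}$ with $a\in(0,1)$ fixed. W.h.p. the largest terminal block of $G(d,p)$ has the size given in Table 1.*

Table 1: **The three phases of repeated grouping.**

| Range of $a$ | Average degree | Largest terminal block |
|---|---|---|
| $1/2\le a<1$ | up to $d^{1/2}$ | $d^{1-a+o(1)}$ |
| $1/3<a\le1/2$ | from $d^{1/2}$ to $d^{2/3}$ | $d^{a+o(1)}$ |
| $0<a<1/3$ | above $d^{2/3}$ | $(1-o(1))d$ |

In the middle phase, denser graphs have smaller blocks. The jump at $a=1/3$ comes from the next result.

**Theorem 3 (Stalling Time).** *As $p\to0$, w.h.p. $G(\infty,p)$ has exactly one infinite terminal block. It appears after $p^{-2+o(1)}$ passes, and $p^{-3+o(1)}$ vertices lie outside it.*

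Appendices A.1–A.5 prove both theorems.

## 4 COMPARISON WITH REPORTED EXPERIMENTS

Anonymous (2027, Appendix B.6) fits the line $K=0.77d-6.5$ to the number $K$ of groups in Erdős–Rényi DAGs.

**Proposition 2.** *For $p=c/d$ with $c>0$ fixed, in probability,*
$$\frac Kd\to1-\frac{1-(1+c)e^{-c}}{c}.$$

The proof is in Appendix A.7. The main experiments of that paper use $2d$ edges, which corresponds to $c=4$. The limit is then $0.7729\ldots$, in agreement with the fitted slope. Theorem 1(i) accounts for the small subproblems seen there, and Theorem 1(ii) shows where that behavior ends.

## 5 RELATED WORKS

**Marginal independence.** The description of marginal dependence by sources is known (Textor et al., 2015; Deligeorgaki et al., 2022). The monotonicity of $\Phi$ along edges appears in both DEFT and Reisach et al. (2026). Conditioning on an ancestral set to expose further structure is the basis of Shiragur et al. (2024), who use richer tests. Proposition 1 combines these ideas. Our contribution is the analysis of the resulting partitions.

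**Random DAGs.** Blanchard et al. (2025) find the critical window for a path from $1$ to $d$, at degree about $\log d$. We use their representation of a descendant set by independent geometric gaps. Burghart (2026) studies ancestry in a related model with a fixed number of edges per new vertex. Bollobás & Brightwell (1997) show that vertices comparable to all others appear only when $p$ is of order $1/\log d$. Repeated grouping thus stalls long before the graph has such a bottleneck.

## 6 CONCLUSION

One pass of grouping breaks up a random DAG until average degree $2\log d$. The same operation, repeated, keeps every block below $d^{1/2+o(1)}$ for every degree exponent under $2/3$. Above that exponent it leaves almost all variables in one block.

## REFERENCES

Anonymous. Scalable causal discovery via vertical partitioning of data features. Submitted to ICLR, 2027.

G. Blanchard, N. Curien, K. Krause, and A. Reisach. A phase transition in Barak–Erdős random graphs. arXiv:2512.05756, 2025.

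B. Bollobás and G. Brightwell. The structure of random graph orders. *SIAM Journal on Discrete Mathematics*, 10(2):318–335, 1997.

F. Burghart. Ancestries in random $d$-DAGs. arXiv:2606.30475, 2026.

D. Deligeorgaki, A. Markham, P. Misra, and L. Solus. Combinatorial and algebraic perspectives on the marginal independence structure of Bayesian networks. arXiv:2210.00822, 2022.

A. Reisach, A. Chambaz, G. Blanchard, and S. Weichwald. A topological sorting criterion for random causal directed acyclic graphs. arXiv:2605.06288, 2026.

K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. In *ICML*, 2024.

J. Textor, A. Idelberger, and M. Liśkiewicz. Learning from pairwise marginal independencies. In *UAI*, 2015.

## A PROOFS

**Notations.** Put $q=1-p$, $N=1/p$, $\ell=\log N$, and
$$h=e^{\ell^{1/2}},\qquad H=e^{\ell^{3/4}},\qquad k=\ell^{1/3},\qquad r=2\ell^{1/2}N.$$
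Then $q^r\sim h^{-2}$, both $H$ and $h^k$ are $N^{o(1)}$, and $H^k$ exceeds every power of $N$. We omit rounding. We write $x\lesssim y$ for $x\le N^{o(1)}y$, uniformly in all other parameters.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/N$. We intersect polynomially many such events without comment. We also use Harris's inequality: increasing events of a product measure are positively correlated.

For adapted $X_i\in[0,b]$ with conditional means $m_i$, w.o.p.
$$\tfrac12\sum m_i-\ell^2b\le\sum X_i\le2\sum m_i+\ell^2b. \tag{1}$$
This holds because $\exp(\sum(X_i-2m_i)/b)$ and $\exp(\sum(m_i/2-X_i)/b)$ are supermartingales.

### A.1 Growth of Descendant Sets

A *trial* selects each existing vertex independently with probability $p$. If the selection is nonempty, the trial creates a vertex with those parents. Sources may be inserted between trials. Inserting one after every empty trial gives $G(\infty,p)$.

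For a finite set $M\ni1$, inserting a source whenever the next label lies in $M$ gives a law $\mathbb P_M$. This is $G(\infty,p)$ conditioned to have source set $M$.

A set $U$, chosen at a stopping time, *grows* by absorbing each new vertex that has a parent in it. Write $U_t$ for the set after $t$ trials, and put $\omega(n)=q^{-n}-1$.

**Lemma 1.** *Let $|U|=n$. Statements (a)–(c) hold w.o.p. for all $t$.*

*(a) If $n\ge\ell^6$, then $\omega(|U_t|)\sim\omega(n)q^{-t}$. The number $m$ of trials that miss the set before it reaches any size $n'\le\infty$ satisfies $q^{-m}\sim(1-q^{n'})/(1-q^n)$.*

*(b) If $n\le N$, then $|U_t|\le2\max(n,\ell^6)q^{-t}$.*

*(c) If $n\ge\ell^6$ and $|B|\le N$, then $|B_t\setminus U_t|\le4\max(|B|,\ell^6)\max(1,N/n)$.*

*(d) Grow $j\le k$ distinct sources, each from its own stopping time. Let $\beta_i$ be the number of trials the $i$th set needs to reach size $h$, capped at $\ell^2N$. W.o.p. no cap is reached, and $\mathbb E\prod_iq^{-\beta_i}\le h^{2j}$.*

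*Proof.* (a) The numbers $Y_i$ of misses at size $i$ are independent geometric variables with means $1/\omega(i)$. We have $1+p/\omega(i)=(1-q^{i+1})/(1-q^i)$ and $p/\omega(i)\le1/i$. Therefore
$$\mathbb E\sum_{n\le i<n'}pY_i=\log\frac{1-q^{n'}}{1-q^n}+O(1/n).$$
The total variance and the subexponential scale of each summand are $O(\ell^{-6})$. By the maximal form of Bernstein's inequality, w.o.p. all partial sums are within $1/\ell$ of their means. This gives the second claim. The first follows from $t=m+n'-n$.

(b) Dominate the size by the chain started at $\max(n,\ell^6)$. Then use $\omega(i)\ge pi$, and $\omega(i)\le1.8pi$ for $i\le N$.

(c) In the clock that counts only trials missing $U_t$, the set $B_t\setminus U_t$ grows by the usual rule. Apply (b) in this clock, whose total length is bounded by (a).

(d) Grow disjoint subsets $A_i$ of the $j$ sets. Call $A_i$ active from its start until it has size $h$. Add a new vertex to an active $A_i$ only if the trial meets $A_i$ and no other active set. At size $x$ this has probability at least $pxq^{kh}$.

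Let $\gamma=\ell^{-2}$ and $\varphi(x)=1/(x-1+\gamma)$. A step from size $x$ multiplies $\varphi$ by $1-1/(x+\gamma)$. Counting unstarted sets as having size one, the process
$$\prod_i\varphi(|A_i|)\cdot\exp\big((1-2\gamma)p\cdot\text{total active time}\big)$$
is therefore a supermartingale. It starts at $\gamma^{-j}$, and $\varphi\ge1/h$. So $\mathbb E\exp((1-2\gamma)p\sum\beta_i)\le(h\ell^2)^j$. Both claims follow, because the cap gives $q^{-\beta_i}\le e^3e^{(1-2\gamma)p\beta_i}$. □

Under $\mathbb P_M$, let $R=\bigcap_{s\in M}\mathrm{De}(s)$. Let $G'$ be $G[R]$ relabeled in increasing order, and let $M'$ be its source set.

**Lemma 2.** *Condition on $R$, on $M'$, and on the graph outside $R$. Then $G'$ has law $\mathbb P_{M'}$. The same holds with $\mathrm{De}(A)$ in place of $R$, for fixed $A\subseteq M$.*

*Proof.* Condition also on the parents of the minimal elements of $R$. The only remaining constraint is that every other element of $R$ has a parent in $R$. Parent sets are independent, so the claim follows. The argument for $\mathrm{De}(A)$ is the same. □

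**Lemma 3.** *Fix $A\subseteq M$. With probability $1-H^{-(1-o(1))k}$, each of the first $N/H$ members of $\mathrm{De}(A)$ has fewer than $k$ ancestors in $A$. Any given one of these members has exactly one such ancestor with probability $1-o(1)$.*

*Proof.* By Lemma 2 we may assume $A=M$. Give each non-source a principal parent, chosen uniformly among its parents. This parent is uniform among all earlier vertices. The number of extra parents is independent of it and is dominated by $\mathrm{Bin}(N/H,p)$.

In the forest of principal parents, induction gives $\mathbb E2^{\mathrm{depth}(j)}\le j$. So all paths to a root have at most $\ell^2$ vertices, except with probability $N^22^{-\ell^2}$.

Explore the ancestors of a vertex one such path at a time. Reaching $k$ sources requires $k-1$ extra parents among the first $k\ell^2$ vertices explored. This has probability at most $(k\ell^2/H)^{k-1}$, and the union bound over vertices costs $N=H^{o(k)}$. Reaching two sources requires an extra parent on the first path, which has probability at most $\ell^2/H$. □

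**The clock.** Call $M$ *admissible* if $|M|\le3N$ and $\max M\le\ell^2N$. For such $M$, measure time in trials, with vertex $N$ born at time $N$. By Lemma 1(a), w.o.p. at most $N$ later trials are empty. Hence each vertex $j\ge N$ is born within $3N$ of time $j$.

Let $D_s(t)$ count the descendants of $s\in M$ at time $t$. Let $\beta_s$ be the delay of Lemma 1(d), counted from the birth of $s$. W.o.p.,
$$q^{D_s(t)}\le Nq^{\,t-s-\beta_s}\qquad(s\in M,\ t\ge N). \tag{2}$$
Once $s$ has $h$ descendants, this follows from Lemma 1(a) and $q^D\le1/\omega(D)$. Before then, the right side exceeds one.

A trial creates an element of $R$ with probability at least $1-\sum_sq^{D_s(t)}$. By (2), w.o.p. every trial after time $3\ell^2N$ does so, and hence none after time $4\ell^2N$ misses $R$. Lemma 1(a,d), applied to source $1$, shows that vertex $N$ is born within $2\ell^2N$ trials. Thus w.o.p.
$$\text{only the first $\ell^3N$ trials can miss $R$, and }|\mathbb N\setminus R|\le2\ell^3N. \tag{3}$$

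### A.2 The Sources of the Next Pass

A *state* is a pair $(M,u)$ with $r\le u\le\ell N$. The number $u$ marks roughly where the sources should end. The potential
$$V(M,u)=\sum_{s\in M}q^{u-s}+\sum_{s\ne s'\in M}q^{2u-s-s'}$$
penalizes later sources. We call a state

- *absorbed*, *small* or *large* according as $|M|=1$, $2\le|M|\le H^{1/2}$ or $|M|>H^{1/2}$;
- *rich* if at least $k$ sources exceed $u$;
- *regular* if $|M|\le Hq^{-u}$ and $|M\cap(x,x+N]|\ge hq^{x-u}/4$ for all $x\in[r,u]$.

Regular states are rich.

**Lemma 4.** *Let $M$ be admissible with $|M|\ge2$. There is a number $u'$, determined by the data conditioned on in Lemma 2, and an event $\mathcal E$ of overwhelming probability, such that:*

*(a) on $\mathcal E$, the set $M'$ is admissible, and $(M',u')$ is regular if it is large;*

*(b) $\mathbb E[V(M',u')\mathbf 1_{\mathcal E}]\lesssim1$;*

*(c) with probability $\gtrsim1$, the state $(M',u')$ is rich and has $V\lesssim1$.*

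*The source set of $G(\infty,p)$ satisfies the same conclusions with $u'\sim\ell N$, and is w.o.p. large.*

*Proof.* **Step 1: the arrival rate of new sources stabilizes.** Start when the last source is born. Say that a set *covers* if every source has a descendant in it. Call a trial *free* if it misses $R$, and let $O$ be the current set of vertices outside $R$.

A free trial that covers creates a minimal element of $R$. Any other nonempty free trial adds a vertex to $O$. In the clock of free trials, $O$ is thus an autonomous process, which we continue forever.

Let $F_j(n)$ be the probability that the union of $j$ independent $p$-random subsets of $O$ covers, after $n$ free trials. It is nondecreasing in $j$ and $n$, with increments in $n$ of at most $jp$. Let $Q$ be such a union and $P$ one further subset. The mean increment is
$$(1-q^j)\,\Pr(\text{$P\cup Q$ covers, but neither $P$ nor $Q$ does}).$$
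This lies between $p(F_{j+1}-2F_j)$ and $jpF_{j+1}$.

Put $\Delta=N/h$, $\kappa=2\ell^{1/2}$ and $\tilde F_j=F_j+\ell^3p$. The two sides of (1) give, w.o.p. for all $j\le\kappa$ and $n\le2\ell^3N$,
$$F_j(n+2\Delta)\le\tilde F_j(n)+\frac{\ell}{h}F_{j+1}(n+2\Delta),\qquad \tilde F_{j+1}(n)\le\ell h\,\tilde F_j(n+\Delta/\kappa).$$
The second inequality yields $\tilde F_j(n)\le(\ell h)^{j-1}\tilde F_1(n+\Delta)$. Iterating the first, and using $(\ell/h)^\kappa\le p$, we obtain
$$F_1(n+2\Delta)\le\sum_{j=1}^{\kappa}(\ell/h)^{j-1}\tilde F_j(n)+p\le\ell^{2\kappa}\tilde F_1(n+\Delta). \tag{4}$$

Let $\theta$ be the value of $NF_1$ when $R$ reaches $r$ elements. W.o.p. at least $\Delta$ free trials precede this moment, since each of the first $N$ trials is free with probability at least $1/3$. W.o.p. at most $\Delta$ follow it, since their number is dominated by $\sum_{i\ge r}Y_i$ and $\mathbb E\exp(\sum_{i\ge r}Y_i)=e^{O(N/h^2)}$. So by (3) and (4), w.o.p. throughout the real process,
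$$NF_1\le\theta^+:=\ell^{2\kappa}(\theta+\ell^3)=H^{o(1)}(\theta+1).$$
By (1) and (3), w.o.p. $|M'|\le3\ell^3\theta^+$.

**Step 2: positions of the new sources.** A trial that creates element $j+1$ of $R$ makes it minimal with probability $F_1q^j/(F_1q^j+1-q^j)$. This is at most $q^j$, so $M'$ is w.o.p. admissible. For $j\ge r$ it is at least $\theta pq^j$, and it is at most $2\theta^+pq^j$ while $NF_1\le\theta^+$.

Let $u'$ be the largest $x\ge r$ with $\theta q^x\ge h$, or $r$ if there is none. Then $(\theta+1)q^{u'}\le3h$, so $|M'|\le Hq^{-u'}$.

(a) If $|M'|>H^{1/2}$, then $\theta\ge H^{1/3}$ and hence $\theta q^{u'}\ge h$. For $x\in[r,u']$, the conditional probabilities in $(x,x+N]$ sum to at least $0.6hq^{x-u'}$. Now (1) gives regularity.

(b) Sources up to $r$ contribute at most $|M'|q^{u'-r}\lesssim1$ to $\sum q^{u'-s}$. Count a later source only if it is born while $NF_1\le\theta^+$, which changes nothing on $\mathcal E$. Each of the at most $\ell^2N$ later positions then contributes at most $3p\theta^+q^{u'}\lesssim p$ in conditional mean. Summing over positions, and over pairs by successive conditioning, proves (b).

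(c) The probability that one of the first $\ell^3N$ trials starts $R$ while $NF_1<\ell^{-4}$ is at most $1/\ell$. So w.h.p. $\theta\ge\ell^{-4}$, and then $\theta q^{u'}\ge h^{-3}$. Split $(u',u'+N]$ into $k$ equal intervals. Each contains a source with conditional probability at least $h^{-4}$. The state is therefore rich with probability at least $h^{-4k}/2\gtrsim1$. Markov's inequality and (b) finish the proof.

For $G(\infty,p)$, apply Step 2 with $F_1=1$ and $\theta=\theta^+=N$. □

### A.3 Probabilities of the Rare Steps

For an admissible state, define $t_0$ by $q^{u-t_0}=N/H^2$, and put
$$\xi_s=Nq^{\,t_0-s-\beta_s},\qquad W=\sum_{s\in M}\xi_s.$$
Then (2) reads $q^{D_s(t)}\le\xi_sq^{t-t_0}$, and Lemma 1(d) gives
$$\mathbb EW+\mathbb E\sum_{s\ne s'}\xi_s\xi_{s'}\lesssim V. \tag{5}$$
Let $J(G)=\max_v|\mathrm{De}(v)\cap[2r]|$. Every vertex descends from a source, so
$$|M|\ge2r/J(G). \tag{6}$$

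**Lemma 5 (Upper Bounds).** *Let the state be admissible.*

*(a) If it is rich, then w.o.p. $R$ is empty at time $t_0$ and has $2r$ elements by time $t_0+N\log(2+2W)+5r$. Moreover, w.o.p. $J(G')\lesssim1+W$.*

*(b) If it is rich, then $\mathbb P_M(|M'|=1)\lesssim V/N^2$.*

*(c) If it is small, then $\mathbb P_M(|M'|=1)\lesssim1/N$.*

*Proof.* (a) Take $k$ sources above $u$. By Lemma 1(b), they have at most $N/H$ descendants in total at time $t_0$. By Lemma 3, none of these descends from all $k$.

After $N\log(2+2W)$ more trials, $\sum_sq^{D_s}\le1/2$. By (1), the next $5r$ trials create $2r$ elements of $R$. Lemma 1(b), applied to every vertex born after $t_0$, bounds $J(G')$.

(b) Put $\zeta_s=N$ if $D_s(t_0)<h$, and $\zeta_s=\xi_s$ otherwise. These numbers are known at time $t_0$, and w.o.p. $\zeta_s\le25\xi_s$. Let $s^*$ maximize $\zeta_s$, and put $Z=\sum\zeta_s$ and $Z^-=Z-\zeta_{s^*}$.

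Let $v$ be the first element of $R$. Then $|M'|=1$ means $R=\mathrm{De}(v)$. Consider the $T$ trials after the birth of $v$, where $q^{-T}=N/H$. They occur after $t_0$, and during them $p|\mathrm{De}(v)|\le1/\ell$ w.o.p. Call a trial a *success* if it creates an element of $R\setminus\mathrm{De}(v)$. Its probability is at least each of
$$1-\sum_sq^{D_s}-\frac1\ell\qquad\text{and}\qquad p\Big(1-\sum_{s\ne s^*}q^{D_s}-\frac1\ell\Big).$$
The second bound counts trials that select $s^*$ itself. We use the bounds as follows.

- If $Z<N/H^2$, then $\zeta_s=\xi_s$ for all $s$. The first bound exceeds $1/2$ during the last $N$ trials, so w.o.p. there is a success.
- If $Z^-<N$, then $\zeta_s=\xi_s$ for all $s\ne s^*$. The second bound is at least $p(1-2/\ell)$ after the first $N\log(\ell(1+Z^-))$ trials. The probability of no success is thus $O(\ell H(1+Z^-)/N)$. This estimate is trivial if $Z^-\ge N$.

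Up to negligible terms, it follows that
$$\mathbb P_M(|M'|=1)\lesssim\mathbb E\Big[\frac ZN\cdot\frac{1+Z^-}{N}\Big].$$
Since $ZZ^-\le\sum_{s\ne s'}\zeta_s\zeta_{s'}$, the claim follows from (5).

(c) Apply Lemma 3 to all $k$-subsets of $M$, of which there are at most $H^{k/2}$. W.o.p., when $v$ is born, fewer than $k$ sources have at most $N/(kH)$ descendants. Call these sources slow.

Delete $v$ and its descendants, and count only trials that miss them. Let $q^{-T}=N/h^2$. By Lemma 1(a), w.o.p. at least $T+N$ such trials occur. After $T$ of them, the sources that are not slow have $\sum q^{D_s}=o(1)$.

For each slow source, restart the delay $\beta_s$ from the singleton $\{s\}$ in this clock. After $T$ trials, $1-q^{D_s}\ge q^{\beta_s}/h^2$. This follows from Lemma 1(a) if $\beta_s\le T$, and from $1-q^{D_s}\ge p$ otherwise.

By Harris's inequality, each of the next $N$ trials succeeds with probability at least $\rho$, where $\rho$ is known after $T$ trials and w.o.p.
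$$\rho\ge\tfrac12\prod_{s\text{ slow}}q^{\beta_s}h^{-2}.$$
All of them fail with probability at most $e^{-N\rho}\le1/(N\rho)$. By Lemma 1(d), the failure probability is $O(h^{4k}/N)\lesssim1/N$. □

**Lemma 6 (Lower Bounds).** *Let the state be admissible and rich, with $V\lesssim1$.*

*(a) $\mathbb P_M(|M'|=1)\gtrsim N^{-2}$.*

*(b) For $1\le n\le N$, with probability $\gtrsim1/n$ we have $|M'|\lesssim N/n$.*

*Proof.* Let $s=\max M$. For $1\le n\le h^5N$, define $y$ by $q^{u-y}=nV$, so that $y\ge s>u\ge r$. The probability that $s$ has no child in $(s,y]$ is
$$\prod_{s<j\le y}\Big(1-\frac p{1-q^{j-1}}\Big)\sim q^{y-s}\gtrsim\frac1n.$$
On this event, move $s$ to position $y$. This leaves $G'$ unchanged and produces the law $\mathbb P_{M^*}$, where $M^*=(M\setminus\{s\})\cup\{y\}$ is admissible. We now work under that law.

Define $t_1$ by $q^{u-t_1}=h^4NV$. By (2), Lemma 1(d) and Markov's inequality, w.h.p.
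$$\sum_{s'\ne y}q^{D_{s'}(t)}\le1/h\qquad\text{at }t=t_1,\text{ and hence at all later times.} \tag{7}$$

(a) Take $n=h^5N$, so that w.o.p. $y$ is born after $t_1$. By (7), its first child $v$ lies in $R$ w.h.p. When $|\mathrm{De}(v)|=j$, the next trial that meets $\mathrm{De}(v)\cup\{y\}$ meets $\mathrm{De}(v)$ with probability $(1-q^j)/(1-q^{j+1})$. So all later children of $y$ descend from $v$ with probability exactly
$$\prod_{j\ge1}\frac{1-q^j}{1-q^{j+1}}=p.$$
In that case $R=\mathrm{De}(v)$. The total probability is $\gtrsim p/n\gtrsim N^{-2}$.

(b) At time $t_1$, Lemma 1(b) gives $|\mathrm{De}(y)|\lesssim N/n$. Let $A=\mathrm{De}(y)\setminus R$. By (7) and Harris's inequality, a later trial enlarges $A$ with probability at most $p|A|/h$. Its expected size therefore at most doubles during $\ell^3N$ trials.

Every minimal element of $R$ born after $t_1$ has a parent in $A$. These trials thus create $\lesssim N/n$ minimal elements in expectation. Earlier ones lie in $\mathrm{De}(y)$ at time $t_1$. Apply (3) and Markov's inequality. □

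### A.4 From Sources to Block Sizes

**Lemma 7.** *(a) Under any $\mathbb P_M$, w.h.p. some terminal block contains at least $N/(2H|M|)$ of the first $N$ vertices.*

*(b) For an admissible regular state, the following holds w.o.p., with $J=J(G)$. If $J+W\le N/H^3$, then every terminal block outside $R$ has size $\lesssim J+W$.*

*Proof.* (a) By Lemma 3, w.h.p. half of the first $N/H$ vertices have a single source ancestor. Each group $\{v:S(v)=\{s\}\}$ has one source and is therefore terminal. Take the largest.

(b) Let $v\notin R$ be the source of a terminal block, and put $U=\mathrm{De}(M\setminus S(v))$. The block lies in $\mathrm{De}(v)\setminus U$. In each of three cases we find a time at which Lemma 1(c) gives the required bound.

*Case 1: $v\le2r$.* Some initial segment $A$ of $M$ has between $N/H-J$ and $N/H$ descendants in $[2r]$. By Lemma 3, applied to all initial segments, $v$ has fewer than $k$ ancestors in $A$. So $|U\cap[2r]|\ge N/H-kJ\gtrsim N$, while $|\mathrm{De}(v)\cap[2r]|\le J$.

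*Case 2: $v>2r$ is born at a time $t\le t_0$.* Let $x=\max(r,t-t_0+u)$ and $\lambda=q^{x-t}$. Then $x\le u$, $t-x\ge5N$ and $\lambda\le N/H^2$. By regularity, $(x,x+N]$ contains $k$ disjoint sets of sources, each of size
$$n=\frac h{4k}\min\Big(q^{x-u},\frac N{H^2\lambda}\Big)\ge\ell^6.$$
Fix these sets in advance for each $t$. By Lemma 1(b), they have at most $N/H$ descendants in total at time $t$. By Lemma 3, one of them contains no ancestor of $v$. Lemma 1(a) then gives $|U|\gtrsim\min(N,n\lambda)$ at time $t$.

If $x>r$, then $\lambda=N/H^2$ and $n\lambda\gtrsim N$. If $x=r$, regularity and (6) give $q^{r-u}\gtrsim|M|\ge N/J$. Either way, $|U|\gtrsim N/J$ when $v$ is born.

*Case 3: $v$ is born after $t_0$.* Some source is not an ancestor of $v$. By (2), it has $N$ descendants within $N\log(3+3W)$ trials of the birth of $v$. At that time $|\mathrm{De}(v)|=O(\ell^6(1+W))$ by Lemma 1(b). □

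### A.5 Proofs for Theorems 2 and 3

Let $G_0=G(\infty,p)$ and $G_{i+1}=G_i'$. Let $R_i$ be the vertex set of $G_i$ in the original labels. It is the infinite block after $i$ passes. By Lemmas 2 and 4, the states $X_i=(M_i,u_i)$ form a Markov chain, and $G_i$ has law $\mathbb P_{M_i}$ given $X_0,\dots,X_i$. Write $J_i$ and $W_i$ for the quantities of Appendix A.3.

We follow polynomially many steps, so we may discard the exceptional events of those lemmas. Given any unabsorbed $X_i$, and for $1\le n\le N$:

- **(P1)** $\Pr(X_{i+1}\text{ large},\ W_{i+1}+J_{i+2}>n)\lesssim1/n$, by Lemmas 4(a,b) and 5(a) and by (5).
- **(P2)** $\Pr(X_{i+1}\text{ large},\ X_{i+2}\text{ absorbed})\lesssim N^{-2}$, by Lemmas 4(a,b) and 5(b).
- **(P3)** $\Pr(X_{i+2}\text{ large})\gtrsim1$, by Lemmas 4(c) and 5(a) and by (5) and (6).
- **(P4)** $\Pr(X_{i+2}\text{ absorbed})\gtrsim N^{-2}$ and $\Pr(|M_{i+2}|\lesssim N/n)\gtrsim1/n$, by Lemmas 4(c) and 6.

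These also hold for $i=-1$ without conditioning. W.o.p. $X_0$ is large, and $J_0\lesssim1$ by Lemma 1(b).

*Proof of Theorem 3.* By (P1) and (6), a run of small states begins at a given step with probability $\lesssim1/N$. By (P3), its expected length is $\lesssim1$. The first $m$ steps therefore include $\lesssim m/N$ small states in expectation.

Combining this with Lemma 5(c) and (P2), absorption within $m$ steps has probability $\lesssim m/N^2$. By (P4), absorption occurs w.h.p. within $N^{2+\eta}$ steps, for every fixed $\eta>0$. So it takes $N^{2+o(1)}$ steps.

Every step removes at most $2\ell^3N$ vertices, by (3). Every step from a large state removes at least $N$, by Lemma 5(a). W.h.p. most of the first $N^{2-\eta}$ states are large. In total, $N^{3+o(1)}$ vertices are removed. □

*Proof of Theorem 2.* Here $N=d^a$. If $a<1/3$, Theorem 3 leaves only $d^{3a+o(1)}=o(d)$ vertices outside one block. Suppose $a>1/3$, and let $\eta>0$ be small.

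*Upper bound.* Put $m=2d/N$, which is at most $N^{2-\eta}$. W.h.p. none of the first $m$ states is absorbed and more than half are large. So $R_m\cap[d]=\emptyset$. Every terminal block of $G(d,p)$ then lies in some $R_i\setminus R_{i+1}$ with $i<m$, and has size $\lesssim N$ by (3).

If $a>1/2$, take $n=mN^\eta\le N^{1-\eta}$. By (P1) and (6), w.h.p. all these states are large and have $J_i,W_i\le n$. Lemma 7(b) improves the bound to $\lesssim d^{1-a}N^\eta$.

*Lower bound.* Put $m'=d/(\ell^4N)$ and $n=\min(m',N)N^{-\eta}$. By (P4), w.h.p. some $i\le m'$ has $|M_i|\lesssim N/n$. At the first such $i$, Lemma 7(a) gives a terminal block containing $\gtrsim n$ of the first $N$ vertices of $R_i$. These vertices lie in $[d]$ by (3). Let $\eta\to0$. □

### A.6 Proofs for Theorem 1 and Corollary 1

*Part (i).* We prove that, for fixed $\varepsilon>0$ and $d\le(2-\varepsilon)\ell N$, w.o.p. all groups have size $\ell^{O(1)}$. In-degrees are w.o.p. at most $\ell^2$, so the bound extends to parent groups. Put $g=\ell^7$.

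**Claim 1.** *W.o.p., any $v\ne w$ with $S(v)=S(w)$ have a common ancestor among the $g^2$ largest members of $\mathrm{An}(v)\cup\mathrm{An}(w)$.*

Scan the labels downward, revealing the children of each. Ancestor sets then grow as in Lemma 1. The claim is trivial unless the union has more than $g^2$ members and its $g$ largest members include no common ancestor. In that case, Lemma 1(b) shows that at least $N$ labels remain when the $g$th member is found.

Let $A$ grow from these $g$ members. One of $v,w$, say $y$, has at most $g/2$ ancestors among them. Put $\omega_t=\omega(g)q^{-t}$. After $t$ further labels, Lemma 1(a) and domination give
$$\omega(|A|)\sim\omega_t,\qquad\omega(|\mathrm{An}(y)|)\le(\tfrac12+o(1))\omega_t.$$
While $\omega_t\le1$, each label other than $y$ therefore joins $A\setminus\mathrm{An}(y)$ with probability at least $\omega_t/7$.

Stop when $\omega_t$ is about to exceed $1$ or the labels run out. Let $I$ be the last $N/\ell$ labels scanned, and put $n=|I|\omega_t\ge\ell^6$. By (1), w.o.p. $I$ contains at least $n/20$ members of $A\setminus\mathrm{An}(y)$ and at most $3n$ members of $A$. The number of edges from $I$ into $A\cap I$ is then dominated by a binomial variable of mean $3n/\ell$. So w.o.p. at least $n/30$ members of $I\cap(A\setminus\mathrm{An}(y))$ have no parent in $I$.

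Each of these is a source, independently, with probability $q^{\min I-1}$. If the labels ran out, this probability is $1$. Otherwise $n\ge N/(2\ell)$ and $\min I\le(1-\varepsilon+o(1))\ell N$, so at least $N^{\varepsilon-o(1)}$ sources are expected. W.o.p. one exists, and it shows that $S(v)\ne S(w)$.

**Claim 2.** *W.o.p., each $z$ has only $\ell^{O(1)}$ descendants with at most $g^2$ ancestors in $[z,\infty)$.*

Split $(z,z+N]$ into $2g^2$ equal sets. By Lemma 1(a), after $5N\log g$ further labels, each new vertex descends from all these sets with probability at least $1/2$. Another $3N$ labels produce $N$ such vertices. They and their descendants have more than $g^2$ ancestors above $z$. At that time $|\mathrm{De}(z)|=\ell^{O(1)}$ by Lemma 1(b), and Lemma 1(c) proves the claim.

By Claim 1, every other member of the group of $v$ is counted in Claim 2 for one of the $g^2$ largest ancestors $z$ of $v$. This proves (i).

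*Part (ii).* For the initial state, $t_0\sim2\ell N\sim2d/\alpha$, and w.h.p. $W\lesssim1$. By Lemma 5(a), $R$ starts and reaches $N$ elements at labels $(2+o(1))\ell N$. By Lemma 1(a), at most $N$ later trials miss it. So $R\cap[d]$ differs from $[d]\cap(2d/\alpha,\infty)$ in $o(d)$ vertices. By the bound proved in (i), every other group has at most $(\varepsilon+o(1))\ell N$ vertices, for each $\varepsilon>0$. □

*Proof of Corollary 1.* An edge scores $1/2$ exactly when it lies inside a group. The description of $R$ above holds for every $\alpha$, and w.h.p. all degrees are $O(\log d)$. So $R$ contains a fraction $\max(0,1-2/\alpha)^2+o(1)$ of the edges.

W.h.p. every set of $j\le\ell^{O(1)}$ vertices spans fewer than $2j$ edges, since $\sum_jd^j(jp)^{2j}\to0$. The groups restricted to labels below $(2-\varepsilon)\ell N$ thus contain $O(d)$ of the $\Theta(d\log d)$ edges. The remaining vertices outside $R$ meet a fraction $O(\varepsilon)$ of the edges. Let $\varepsilon\to0$. □

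### A.7 Proof for Proposition 2

In-degrees are independent, so the fraction of vertices with exactly one parent converges to
$$\int_0^1cxe^{-cx}\,dx=\frac{1-(1+c)e^{-c}}c.$$
Such a vertex belongs to the group of its parent. It suffices to show that only $o(d)$ of the other vertices share a group with one another.

Let $v<w$ be two of them with $S(v)=S(w)$. Then $w$ is not a source, so it has at least two parents. The skeleton on $\mathrm{An}(v)\cup\mathrm{An}(w)$ is connected. If it were a tree, deleting $w$ would separate one of those parents from $v$. A source above that parent would then lie in $S(w)\setminus S(v)$. So this skeleton contains a cycle.

Each of its vertices is joined to $v$, and also to $w$, by a path with at most three monotone pieces. The expected number of such paths of length greater than $j_0$ from a given vertex is at most $8\sum_{j>j_0}(3c)^j/j!$, which tends to zero as $j_0\to\infty$. For fixed $j_0$, the ball of radius $j_0$ around a given vertex contains a cycle with probability $O(1/d)$. The expected number of exceptional vertices is therefore $o(d)$. □

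## B LIMITATIONS

All results assume oracle tests, and later passes condition on large sets. The $o(1)$ terms in our exponents decay slowly, and we report no new simulations. We do not determine the critical windows at $\alpha=2$ and $a=1/3$. Finally, the giant block is an obstruction to grouping only, and methods that use other tests may split it.
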